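# Periodic Orbits and the Limits of Weak Regularization in the Auxiliary Problem Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal auxiliary problem method of Kaplan and Tichatschke admits an auxiliary function $h$ that is not strongly convex, provided that a monotone, symmetric, linear minorant of the implicitly treated operator $\mathcal Q$ compensates for the defect. We assume instead only that $\mathcal Q+\chi\nabla h$ is strongly monotone with modulus $\mu$, where $\chi$ is a fixed regularization parameter. Let the explicitly treated operator be co-coercive with modulus $\gamma$, let $\nabla h$ have Lipschitz constant $l_h$, and put $\kappa=\chi l_h/\mu$. For solvable problems with $\gamma\mu>\kappa/2+2$, the iterates are bounded and their weak limit points are solutions. For every $\kappa\ge25$ we construct a non-constant periodic orbit in $\mathbb R^6$ with $\gamma\mu=\kappa/25$. Thus, from dimension six on, the threshold for $\gamma\mu$ has exact order $\kappa$, whereas with the minorant it equals 1. A planar example shows that the original convergence theorem fails if the minorant is allowed an arbitrarily small negative eigenvalue. Further examples show that, without the minorant, increasing $\chi$ can destroy convergence, and no value of $\gamma$ is sufficient when $\mathcal Q$ is successively approximated.

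**Key words:** Auxiliary problem principle; Bregman distances; Co-coercivity; Periodic orbits; Variational inequalities; Weak regularization

**AMS subject classification:** 47H05, 47J25, 49J40, 65K15, 90C25.

## 1. Introduction

In Cohen's *auxiliary problem principle* [5, 6] and its extensions [10, 13], the auxiliary function is strongly convex. Kaplan and Tichatschke [8] observed that the operator of the problem can supply part of this strong convexity (see also [9]). Their analysis covers regularization in a weaker norm and regularization on a subspace. The present paper studies how far this observation can be carried.

Consider, in a real Hilbert space $X$, the problem

$$(P)\qquad \text{find } x^*\in X:\quad 0\in\mathcal F(x^*)+\mathcal Q(x^*),$$

where $\mathcal F$ is co-coercive with modulus $\gamma$ and $\mathcal Q$ is maximal monotone. The normality operator of a feasible set may be included in $\mathcal Q$. The basic form of the *proximal auxiliary problem method* (PAP-method) of [8] is

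$$(P^k)\qquad \text{find } x^{k+1}\in X:\quad 0\in\mathcal F(x^k)+\mathcal Q(x^{k+1})+\chi\big(\nabla h(x^{k+1})-\nabla h(x^k)\big).$$

The introduction of [8] describes the requirement on $h$ as convexity together with strong monotonicity of the sum of $\nabla h$ and the implicit operator. The convergence theorem assumes more. There must be a linear, symmetric, *monotone* operator $\mathcal B$ such that $\mathcal Q-\mathcal B$ is monotone and $\mathcal B$ supplies the curvature missing in $h$. If $\mathcal B+\chi\nabla h$ is strongly monotone with modulus $\mu$, the argument of [8] works whenever $\gamma\mu>1$, whatever the Lipschitz constant $l_h$ of $\nabla h$.

It is natural to ask whether $\mathcal B$ is only a device of the proof. The later results known to us do not decide this. Bùi and Combettes [4] require a strictly monotone $\nabla h$ and an inequality linking $\mathcal F$, $\mathcal Q$ and $h$, which they verify for general co-coercive $\mathcal F$ when $h$ is strongly convex. Bredies, Chenchene, Lorenz and Naldi [3] work with Lipschitz continuity of $(\mathcal Q+\chi\nabla h)^{-1}$, but take $h$ quadratic and $\mathcal F=0$. Xue [12] admits a forward term when $h$ is quadratic and the range of $\mathcal F$ lies in that of $\nabla h$.

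Suppose only that $\mathcal Q+\chi\nabla h$ is strongly monotone with modulus $\mu$, and let $\kappa=\chi l_h/\mu$. We obtain the following results.

- The condition $\gamma\mu>\kappa/2+2$ is sufficient (Theorem 1). The factor $1/2$ cannot be replaced by any number below $1/25$, even in $\mathbb R^6$ with a linear symmetric $\mathcal F$ and a strongly monotone $\mathcal Q$ (Theorem 3).
- For arbitrarily large $\gamma$, the method can cycle in $\mathbb R^2$ although every hypothesis of [8, Theorem 1] holds, except that $\mathcal B$ has an arbitrarily small negative eigenvalue (Theorem 2).
- There are data in $\mathbb R^6$ for which the method converges with $\chi=1$ and cycles with a larger $\chi$, that is, with a smaller step size (Theorem 4).
- If $\mathcal Q$ is successively approximated as in [8], no value of $\gamma$ is sufficient (Section 4.4).

The search for cycles by convex interpolation follows Goujaud, Dieuleveut and Taylor [7], and Lemma 1 adapts the interpolation theorem of Taylor, Hendrickx and Glineur [11]. The additional difficulty here is that $\mathcal Q$ and $h$ must compensate for each other on the whole space. A different failure of a Bregman method, for minimization with a Legendre function, is due to Bolte and Pauwels [2]. Under our assumptions, minimization problems admit no cycles once $\gamma\mu>1$ (Remark 1).

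Section 2 fixes the assumptions, Section 3 proves the sufficient condition, and Section 4 contains the examples. A geometric lemma is proved in the Appendix.

## 2. The method without a linear minorant

We identify $X$ with its dual. We write $\mathcal T\succeq\mathcal B$ if $\mathcal T-\mathcal B$ is monotone, and $A[w]=\langle Aw,w\rangle$ for a symmetric linear operator $A$.

**Assumption A**

(i) *$\mathcal Q:X\to2^X$ is maximal monotone, and Problem (P) is solvable;*

(ii) *$\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\gamma\|\mathcal F(x)-\mathcal F(y)\|^2$ for all $x,y\in X$, with $\gamma>0$;*

(iii) *$h:X\to\mathbb R$ is convex, and $\nabla h$ is Lipschitz continuous on $X$ with constant $l_h>0$;*

(iv) *$\mathcal Q+\chi\nabla h\succeq\mu I$, with $\chi>0$ and $\mu>0$.*

Some comments are in order.

- The operator $\mathcal Q+\chi\nabla h$ is maximal monotone and strongly monotone. Hence $(P^k)$ has exactly one solution. Solutions of (P) are fixed points of the iteration, so a non-constant periodic orbit contains no solution.
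- In place of (A-iv), conditions (2-ii), (2-iv) and (2-v) of [8] require a continuous linear symmetric $\mathcal B\succeq0$, a monotone $\mathcal G$ and constants $\tilde\chi,m>0$ such that $\mathcal Q\succeq\mathcal B$ and
$$h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ \ge\ \langle\mathcal G(y)-\mathcal G(x),y-x\rangle\ \ge\ m\|y-x\|^2-\tfrac{\tilde\chi}2\mathcal B[y-x].\tag{2.1}$$
For a constant parameter, the parameter condition of [8] reads
$$\frac1{4\gamma m}<\chi<\frac1{2\tilde\chi}.\tag{2.2}$$

We call the method *convergent* for given data if each of its orbits is bounded and has only solutions of (P) as weak limit points. This is the basic conclusion of [8, Theorem 1].

Let $\Gamma_X(\kappa)$ be the infimum of all $g$ with the following property: the method is convergent for all data on $X$ that satisfy Assumption A, $\chi l_h\le\kappa\mu$ and $\gamma\mu>g$.

The example $h=0$, $\mathcal F=\mathcal Q=I$ gives $x^{k+1}=-x^k$, so $\Gamma_X\ge1$. Any counterexample extends to a larger space by taking $\mathcal Q=I$, $\mathcal F=0$ and $h=0$ on the orthogonal complement.

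## 3. Convergence analysis

Put $H=\chi h$, $L=\chi l_h$ and $D(y,x)=H(y)-H(x)-\langle\nabla H(x),y-x\rangle$. We use the standard inequality [1, Theorem 18.15]

$$D(y,x)\ge\frac1{2L}\|\nabla H(y)-\nabla H(x)\|^2.\tag{3.1}$$

As in [3], each step will be estimated by means of the preceding one.

**THEOREM 1.** *Let Assumption A hold, and let $\gamma\mu>\kappa/2+2$ with $\kappa=\chi l_h/\mu$. Then the method is convergent and $\sum_k\|x^{k+1}-x^k\|^2<\infty$. If $\nabla h$ is weakly sequentially continuous, in particular if $\dim X<\infty$, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Fix a solution $x^*$ and set

$$p_k=\nabla H(x^k),\quad\delta_k=p_{k+1}-p_k,\quad e_k=\mathcal F(x^k)-\mathcal F(x^*),\quad\Delta_k=x^{k+1}-x^k.$$

Since $-\mathcal F(x^k)-\delta_k\in\mathcal Q(x^{k+1})$, monotonicity gives $\langle e_k+\delta_k,x^{k+1}-x^*\rangle\le0$. Together with (A-ii), this yields

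$$\begin{aligned}D(x^*,x^{k+1})-D(x^*,x^k)&=\langle\delta_k,x^{k+1}-x^*\rangle-D(x^{k+1},x^k)\\&\le-D(x^{k+1},x^k)-\gamma\|e_k\|^2+\|e_k\|\|\Delta_k\|.\end{aligned}\tag{3.2}$$

Moreover, $p_k-\mathcal F(x^k)\in(\mathcal Q+\nabla H)(x^{k+1})$. For $k\ge1$, (A-iv) therefore implies

$$\mu\|\Delta_k\|\le\|\delta_{k-1}\|+\|e_k\|+\|e_{k-1}\|,\qquad\mu\|x^{k+1}-x^*\|\le\|p_k-\nabla H(x^*)\|+\|e_k\|.\tag{3.3}$$

Choose $L'>L$ with $\gamma':=\gamma-L'/(2\mu^2)-2/\mu>0$. By the first inequality in (3.3),

$$\|e_k\|\|\Delta_k\|\le\frac{\|\delta_{k-1}\|^2}{2L'}+\Big(\frac{L'}{2\mu^2}+\frac3{2\mu}\Big)\|e_k\|^2+\frac{\|e_{k-1}\|^2}{2\mu}.$$

Define $V_k=D(x^*,x^k)+\|\delta_{k-1}\|^2/(2L')+\|e_{k-1}\|^2/(2\mu)$. Then (3.1) and (3.2) give

$$V_{k+1}\le V_k-\Big(\frac1{2L}-\frac1{2L'}\Big)\|\delta_k\|^2-\gamma'\|e_k\|^2.$$

Hence $\delta_k$, $e_k$ and $\Delta_k$ are square summable, and $D(x^*,x^k)$ converges. Boundedness follows from (3.1) and the second inequality in (3.3). The elements $e_{k+1}-e_k-\delta_k\in(\mathcal F+\mathcal Q)(x^{k+1})$ tend to zero, and $\mathcal F+\mathcal Q$ is maximal monotone. Thus every weak limit point is a solution.

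Let $\bar x,\tilde x$ be weak limit points. Applying the above to both, we see that $\langle p_k,\bar x-\tilde x\rangle$ converges and that $\mathcal F(\bar x)=\lim\mathcal F(x^k)=\mathcal F(\tilde x)$. Weak continuity of $\nabla h$ then gives $\langle\nabla H(\bar x)-\nabla H(\tilde x),\bar x-\tilde x\rangle=0$. Since $-\mathcal F(\bar x)\in\mathcal Q(\bar x)\cap\mathcal Q(\tilde x)$, condition (A-iv) forces $\bar x=\tilde x$. □

**REMARK 1.** Let $\gamma\mu>1$. In three situations the size of $\kappa$ is irrelevant.

(a) *A monotone minorant exists.* Suppose $\mathcal Q\succeq\mathcal B\succeq0$ and $\mathcal B+\nabla H\succeq\mu I$, with $\mathcal B$ continuous, linear and symmetric. Then $\mathcal B[x^{k+1}-x^*]$ may be subtracted on the right of (3.2). The quantity $U_k=D(x^*,x^k)+\frac12\mathcal B[x^k-x^*]\ge\frac\mu2\|x^k-x^*\|^2$ satisfies

$$U_{k+1}-U_k\le-D(x^{k+1},x^k)-\tfrac14\mathcal B[\Delta_k]+\tfrac1{4\gamma}\|\Delta_k\|^2\le-\tfrac14\big(\mu-\gamma^{-1}\big)\|\Delta_k\|^2,$$

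so the method is convergent. This is the argument of [8].

(b) *Minimization.* If $\mathcal F=\nabla f$ and $\mathcal Q=\partial g$, each auxiliary objective is strongly convex with modulus $\mu$. Hence $f+g$ decreases by at least $\frac12(\mu-\gamma^{-1})\|\Delta_k\|^2$ per step, which excludes cycles.

(c) *$X=\mathbb R$.* The map $(\mathcal Q+H')^{-1}$ is non-decreasing and $1/\mu$-Lipschitz. For $k\ge1$ and $x^k>x^*$, it follows that
$$-(\gamma\mu)^{-1}(x^k-x^*)\le x^{k+1}-x^*\le x^k-x^*,$$
and symmetrically for $x^k<x^*$. The orbit therefore tends to $x^*$ or is bounded and eventually monotone. In both cases it converges to a fixed point. Thus $\Gamma_{\mathbb R}\equiv1$.

## 4. Examples of divergence

We prescribe the orbit and the operators first, and construct $h$ afterwards.

Let $\{x^k\}_{k\in\mathbb Z}$ be an $N$-periodic sequence in a Euclidean space. Write $\operatorname{av}$ for the average over one period, and $\bar x=\operatorname{av}x^k$. Given single-valued operators $\mathcal F$ and $\mathcal Q^0$, put

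$$\mathcal Q=\mathcal Q^0-\operatorname{av}\big(\mathcal Q^0(x^k)+\mathcal F(x^k)\big),\qquad\delta_k=-\mathcal Q(x^{k+1})-\mathcal F(x^k).\tag{4.1}$$

Then $\operatorname{av}\delta_k=0$, and

$$W:=\operatorname{av}\langle\delta_k,x^{k+1}\rangle=-\operatorname{av}\langle\mathcal Q^0(x^k),x^k-\bar x\rangle-\operatorname{av}\langle\mathcal F(x^k),x^{k+1}-\bar x\rangle.\tag{4.2}$$

A skew-symmetric linear summand of $\mathcal Q^0$ does not contribute to $W$.

Let $\{d_k\}$ be an $N$-periodic real sequence with $\operatorname{av}d_k=W$. Summation by parts shows that there are $N$-periodic vectors $p_k$ and numbers $H_k$ with

$$p_{k+1}-p_k=\delta_k,\qquad H_{k+1}-H_k-\langle p_k,x^{k+1}-x^k\rangle=d_k.$$

The numbers $D_{jk}=H_j-H_k-\langle p_k,x^j-x^k\rangle$ vanish for $j=k$ and satisfy

$$D_{j+1,k}-D_{jk}=d_j+\langle p_j-p_k,x^{j+1}-x^j\rangle,\qquad D_{j,k+1}-D_{jk}=-d_k-\langle\delta_k,x^j-x^{k+1}\rangle.\tag{4.3}$$

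In particular, they depend linearly on the pair of sequences $(\delta,d)$.

**LEMMA 1.** *Let $L>0$ and $\xi_k=x^k-p_k/L$. Let $R$ be a diagonal matrix whose diagonal entries exceed $-L$, and let $A_k$ be $N$-periodic symmetric matrices with $A_k\succeq0$ and $A_k\succeq R$. Suppose that*

$$G_{jk}:=D_{jk}-\frac1{2L}\|p_j-p_k\|^2-\frac12A_k[\xi_j-\xi_k]\ge0\qquad\forall j,k.\tag{4.4}$$

*Then there is a convex function $H$ with $L$-Lipschitz gradient such that*

$$\nabla H(x^k)=p_k\quad\forall k,\qquad\nabla H\succeq R_L:=R(I+R/L)^{-1}.$$

*Consequently, $\{x^k\}$ satisfies $(P^k)$ with $\chi h=H$.*

*Proof.* Define

$$\varphi(\xi)=\max_k\Big\{H_k-\frac{\|p_k\|^2}{2L}+\langle p_k,\xi-\xi_k\rangle+\frac12A_k[\xi-\xi_k]\Big\}.$$

Both $\varphi$ and $\varphi-\frac12R[\cdot]$ are convex. At $\xi_j$, the $j$-th function in the maximum exceeds the $k$-th by $G_{jk}$. Hence $p_j\in\partial\varphi(\xi_j)$.

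The Moreau envelope $H(x)=\min_\xi\{\varphi(\xi)+\frac L2\|x-\xi\|^2\}$ is convex with $L$-Lipschitz gradient, and $p=\nabla H(x)$ is equivalent to $p\in\partial\varphi(x-p/L)$. Thus $\nabla H(x^k)=p_k$. For $w=x-y$ and $q=\nabla H(x)-\nabla H(y)$, the relation $\partial\varphi\succeq R$ gives

$$\langle q,w\rangle\ge R[w-q/L]+\|q\|^2/L\ge R_L[w].$$

The last step follows by minimizing over each coordinate of $q$. □

The nonlinear part of $\mathcal Q$ will be a multiple of

$$\mathcal Q_\sigma(u,v)=(u,\ \sigma^2v-2\sigma|u|),\qquad(u,v)\in\mathbb R^2,\quad\sigma>0.$$

We denote by $\Pi$ the orthogonal projection onto the $u$-axis.

**LEMMA 2.** *The operator $\mathcal Q_\sigma$ is monotone, and $\mathcal Q_\sigma\succeq\Pi-\sigma I$. For a periodic sequence $y_k=(u_k,|u_k|/\sigma)$ with average $\bar y$,*

$$\operatorname{av}\langle\mathcal Q_\sigma(y_k),y_k-\bar y\rangle=(\operatorname{av}|u_k|)^2-(\operatorname{av}u_k)^2.\tag{4.5}$$

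*Proof.* If $y-y'=(a,b)$, then

$$\langle\mathcal Q_\sigma(y)-\mathcal Q_\sigma(y'),y-y'\rangle\ge(|a|-\sigma|b|)^2\ge a^2-\sigma(a^2+b^2).$$

Furthermore, $\mathcal Q_\sigma(y_k)=(u_k,-\sigma|u_k|)$ is orthogonal to $y_k$, which gives (4.5). □

With $\Pi$ in place of $\mathcal Q_\sigma$, the first term on the right of (4.5) would be $\operatorname{av}u_k^2$. This is much larger than $(\operatorname{av}|u_k|)^2$ if $u_k$ is small most of the time. The cycles below exploit this difference, which persists for arbitrarily small $\sigma$.

In Theorems 2–4 the operator $\mathcal Q$ is Lipschitz continuous and strongly monotone, so (P) has a unique solution.

### 4.1. A MINORANT WITH A SMALL NEGATIVE EIGENVALUE

**THEOREM 2.** *For all $\gamma>2$ and $\varepsilon>0$ there are data on $\mathbb R^2$ that satisfy Assumption A with $\chi=\mu=1$ and have a non-constant periodic orbit. Moreover, there are diagonal matrices $\mathcal B,\mathcal R$ with*

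$$\mathcal Q\succeq\mathcal B\succeq-\varepsilon I,\qquad\nabla h\succeq\mathcal R\succeq0,\qquad\mathcal B+\mathcal R\succeq I.$$

*These data satisfy all hypotheses of [8, Theorem 1] except the monotonicity of $\mathcal B$.*

*Proof.* Put $\sigma=\min\{\varepsilon/2,1/4\}$, $\vartheta=\sigma^2/(8\gamma)$ and $N=2n$. Let $t_n=1$ and $t_k=(1-\vartheta)(1-\vartheta^2)^{n-1-k}$ for $1\le k<n$. Define the points $x^k=(u_k,v_k)$ by

$$x^k=(t_k,t_k/\sigma),\qquad x^{2n+1-k}=(-t_k,t_k/\sigma),\qquad1\le k\le n.$$

With $J$ the rotation by $\pi/2$, take

$$\mathcal F(u,v)=\gamma^{-1}\big((u-1+\vartheta)_+,\,0\big),\qquad\mathcal Q^0=2\mathcal Q_\sigma+\nu I-\alpha J.$$

On the orbit, $\mathcal F$ is non-zero only at $x^n$. By (4.2) and (4.5),

$$NW=\frac\vartheta\gamma-\frac4n\Big(\sum_{k=1}^nt_k\Big)^2-\nu\sum_{k=1}^N\|x^k-\bar x\|^2.$$

Here $\sum t_k\le1+\vartheta^{-2}$. The last gap between the numbers $t_k$ is $\vartheta$. The other gaps are at most $\vartheta^2$ and have sum at most 1. Hence

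$$\sum_{k=1}^N(v_{k+1}-v_k)^2\le\frac{4\vartheta^2}{\sigma^2}=\frac\vartheta{2\gamma}.$$

Fix $n$ large and then $\nu>0$ small, so that $NW>\vartheta/(2\gamma)$. We can then choose $d_k>(v_{k+1}-v_k)^2$ with $\operatorname{av}d_k=W$, independently of $\alpha$.

Let $y_k=x^k-\bar x$, and choose periodic $P_k$ with $P_k-P_{k-1}=Jy_k$. The part of $\delta_k$ that depends on $\alpha$ is $\alpha Jy_{k+1}$. It contributes $\alpha P_k$ to $p_k$ and $\alpha\langle y_k,P_k\rangle$ to $H_k$. Thus

$$D_{jk}=D_{jk}\big|_{\alpha=0}+\alpha\langle y_j,P_j-P_k\rangle.\tag{4.6}$$

The orbit runs once counterclockwise along the boundary of a trapezoid with $\bar x$ in its interior. So the arguments of the $y_k$ increase strictly through one full turn, and $\sum y_k=0$. The $P_k$ are therefore the consecutive vertices of a convex polygon, and $y_j$ is an outer normal of its edge $[P_{j-1},P_j]$. It follows that $\langle y_j,P_j-P_k\rangle>0$ unless $j\equiv k$ or $j\equiv k+1\pmod N$.

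Since $D_{k+1,k}=d_k$, a large $\alpha$ gives $D_{jk}>(v_j-v_k)^2$ for all $j\not\equiv k$. With $A_k=R=\operatorname{diag}(0,2)$, condition (4.4) then holds for a sufficiently large $L\ge6$. Apply Lemma 1 and set

$$h=H,\qquad\mathcal R=R_L\succeq\operatorname{diag}(0,3/2),\qquad\mathcal B=2(\Pi-\sigma I).$$

The asserted inequalities follow from Lemma 2.

Finally, in [8] take $K=X$, $\mathcal L_y=0$, $\mathcal Q^k=\mathcal Q$ and $\chi_k=1$. Conditions (2.1) and (2.2) hold with $\mathcal G=\mathcal R/2$, $\tilde\chi=1/4$ and $m=1/8$. The pseudo Dunn condition (1-v) follows from co-coercivity. The remaining hypotheses are immediate for Lipschitz monotone operators on $\mathbb R^2$. □

### 4.2. THE ORDER OF THE THRESHOLD

The preceding proof uses a very large $L$. To reach the order in Theorem 1, the increments of $\nabla h$ must be comparable with the steps. For this purpose we couple an oscillation of $u$ to the motion along a closed curve, which is slow most of the time.

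**LEMMA 3.** *For every $L>0$ there are a smooth embedding $P:\mathbb R/\mathbb Z\to\mathbb R^4$, a smooth map $Z:\mathbb R/\mathbb Z\to\mathbb R^4$ and an invertible skew-symmetric matrix $S$ such that $P'=SZ$ and, for all $\tau,\tau'$,*

$$\|(Z-P)(\tau)-(Z-P)(\tau')\|\le0.01\,\|P(\tau)-P(\tau')\|,\tag{4.7}$$

$$\langle Z(\tau),P(\tau)-P(\tau')\rangle\ge0.49\,\|P(\tau)-P(\tau')\|^2.\tag{4.8}$$

*Moreover, the speed $s=\|P'\|>0$ satisfies*

$$\Big(\int_0^1s\Big)^2\le\frac1L\int_0^1s^2.\tag{4.9}$$

The proof is in the Appendix. Note that $\int_0^1Z=0$ and $\langle P',Z\rangle=0$.

**THEOREM 3.** *For all $\kappa\ge25$ and $\varepsilon>0$ there are data on $\mathbb R^6$ that satisfy Assumption A with*

$$\chi=\mu=1,\qquad l_h=\kappa,\qquad\gamma=\kappa/25$$

*and have a non-constant periodic orbit. Here $\mathcal F=\gamma^{-1}\Pi$, the operator $\mathcal Q-\frac32\Pi$ is $\varepsilon$-Lipschitz, and there is a diagonal matrix $\mathcal B$ with $\mathcal Q\succeq\mathcal B\succeq-\varepsilon I$ and $\mathcal B+\nabla h\succeq I$.*

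*Proof.* Set $L=\kappa$ and $\beta=25/L\le1$, and fix $P,Z,S$ from Lemma 3. Write $x=(u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^4$. For even $N$, put $\sigma=N^{-1/2}$, $\tau_k=k/N$, $s_k=s(\tau_k)$ and

$$u_k=\tfrac32(-1)^ks_k,\qquad v_k=|u_k|/\sigma,\qquad z_k=NZ(\tau_k),$$

$$\mathcal F=\beta\Pi,\qquad\mathcal Q^0(x)=\Big(\tfrac32\mathcal Q_\sigma(u,v),\,-\tfrac{10}NSz\Big)+\frac t{N^2}\,x.$$

The number $t>0$ is chosen in Step 2. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$. They are uniform in all indices and in $t$ from a bounded interval.

*Step 1: the increments.* Put

$$c=\tfrac32\big(\tfrac32-\beta\big)\in\big[\tfrac34,\tfrac94\big],\qquad g=3+\frac cL,\qquad\lambda=1-\frac{10}L,\qquad Y=Z-\frac{10}LP.$$

Alternating sums of at most $N$ consecutive $s_k$ are $O(1)$, because $s$ is smooth. In particular, $\operatorname{av}u_k=o(1)$. Also $\operatorname{av}Z(\tau_k)=o(1)$ and $v_{k+1}-v_k=O(N^{-1/2})$. From (4.1) we obtain

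$$\begin{aligned}\delta_k&=\big(c(-1)^ks_k,\ 0,\ 10P'(\tau_k)\big)+o(1),\\ \eta_k:=\xi_{k+1}-\xi_k&=\big(-g(-1)^ks_k,\ 0,\ Y'(\tau_k)\big)+o(1).\end{aligned}\tag{4.10}$$

By (4.7), $\|Y'-\lambda P'\|\le0.01s$. A direct computation gives

$$10\lambda-cg-3\lambda^2=\frac14+\frac1L\Big(\frac{145}2-\frac{300}L-c^2\Big)\ge\frac14.$$

Consequently,

$$10\langle P',Y'\rangle-cg\,s^2-3\|Y'\|^2\ge(0.25-0.1-0.0603)s^2\ge0.08\,s^2.\tag{4.11}$$

*Step 2: the choice of $t$.* We take $d_k=\|\delta_k\|^2/(2L)$, and must arrange that $\operatorname{av}d_k=W$. By (4.2), (4.5) and (4.10),

$$W-\operatorname{av}d_k=w_0-t\int_0^1\|Z\|^2+o(1),$$

where

$$w_0=\Big(\frac{9\beta}4-\frac{c^2+100}{2L}\Big)\int_0^1s^2-\frac{27}8\Big(\int_0^1s\Big)^2.$$

The coefficient of $\int s^2$ exceeds $3.7/L$, so $w_0>0$ by (4.9). For large $N$, the intermediate value theorem gives $t\in(0,\,2w_0/\int\|Z\|^2)$ with $W=\operatorname{av}d_k$. Fix this $t$.

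For $E_{jk}=D_{jk}-\|p_j-p_k\|^2/(2L)$, identity (4.3) now becomes $E_{j+1,k}-E_{jk}=\langle p_j-p_k,\eta_j\rangle$. Hence

$$E_{jk}=\sum_{k\le a<b<j}\langle\delta_a,\eta_b\rangle\quad(j\ge k),\qquad E_{jk}=\sum_{j\le b\le a<k}\langle\delta_a,\eta_b\rangle\quad(j<k).\tag{4.12}$$

*Step 3: the matrices.* Split vectors as $w=(w^u,\hat w)\in\mathbb R\times\mathbb R^5$, and set

$$\omega_k=\hat\eta_k/\eta_k^u,\qquad A_k[w]=\tfrac32\|\hat w-w^u\omega_k\|^2,\qquad R=\operatorname{diag}\big(-\tfrac25,\tfrac{21}{20},\dots,\tfrac{21}{20}\big).$$

For large $N$, (4.10) gives $\|\omega_k\|^2\le(1.01/3)^2+o(1)<4/35$. The elementary inequality

$$\tfrac32\|y-y'\|^2\ge\tfrac{21}{20}\|y\|^2-\tfrac72\|y'\|^2$$

then shows that $A_k\succeq R$. Clearly $A_k\succeq0$ and $A_k[\eta_k]=0$.

By periodicity, it suffices to prove (4.4) for $\ell=j-k$ with $|\ell|\le N/2$. For $\ell\in\{0,1\}$ we have $G_{jk}=0$.

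*Step 4: distant indices.* Insert (4.10) into (4.12). The remainders contribute $o(1)\ell^2$. The $u$-components contribute $O(|\ell|)$, because the triangular sum of $(-1)^{a+b}s_as_b$ equals

$$\tfrac12\Big[\Big(\sum(-1)^as_a\Big)^2\mp\sum s_a^2\Big].$$

Up to $O(|\ell|)$, the $z$-components contribute

$$10N^2\int_{\tau_k}^{\tau_j}\langle P(\tau)-P(\tau_k),Y'(\tau)\rangle\,d\tau.$$

Put $\Delta P=P(\tau_j)-P(\tau_k)$. Integration by parts, with $\langle P',Z\rangle=0$, shows that the integral equals

$$\langle Z(\tau_j),\Delta P\rangle-\frac5L\|\Delta P\|^2.$$

By (4.8), this is at least $0.29\|\Delta P\|^2$.

For $w=\xi_j-\xi_k$, summation of (4.10) yields

$$w^u=O(1)+o(1)|\ell|,\qquad\hat w=\big(0,\ N(Y(\tau_j)-Y(\tau_k))\big)+o(1)|\ell|.$$

Since $\|Y(\tau_j)-Y(\tau_k)\|\le1.01\|\Delta P\|$ by (4.7),

$$\tfrac12A_k[w]\le0.77N^2\|\Delta P\|^2+O(|\ell|)+o(1)\ell^2.$$

As $P$ is an embedding, $N\|\Delta P\|\ge c_0|\ell|$ for some $c_0>0$ independent of $N$. Altogether,

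$$G_{jk}\ge(2c_0^2-o(1))\ell^2-C|\ell|,$$

with $C$ independent of $N$. So there is a fixed $\ell_0$ such that $G_{jk}>0$ for $\ell_0\le|\ell|\le N/2$ and all large $N$.

*Step 5: neighbouring indices.* Let $|\ell|<\ell_0$ and $\ell\notin\{0,1\}$, so that $f=\lfloor\ell/2\rfloor\ne0$. We evaluate $P'$, $Y'$ and $s$ at $\tau_k$. For either sign of $\ell$, the sum in (4.12) has $\ell(\ell-1)/2$ terms, and the signs $(-1)^{a+b}$ add up to $-f$. Thus

$$E_{jk}=10\langle P',Y'\rangle\frac{\ell(\ell-1)}2+cg\,s^2f+o(1).$$

Up to $o(1)$, the component $w^u$ equals $\eta_k^u$ for odd $\ell$ and zero for even $\ell$. Hence $\hat w-w^u\omega_k=(0,2fY')+o(1)$, and

$$\tfrac12A_k[w]=3f^2\|Y'\|^2+o(1).$$

Now $\ell(\ell-1)/2\ge f^2$, $f\ge-f^2$ and $\langle P',Y'\rangle>0$. By (4.11),

$$G_{jk}\ge0.08f^2\min s^2+o(1),$$

which is positive for large $N$.

*Step 6: conclusion.* Lemma 1 provides $h=H$ with $l_h=L$ and

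$$\nabla h\succeq R_L\succeq\operatorname{diag}(-0.41,\,1.007,\dots,1.007).$$

By Lemma 2, $\mathcal Q\succeq tN^{-2}I$ and $\mathcal Q\succeq\mathcal B:=\frac32(\Pi-\sigma I)$. For large $N$ we have $\mathcal B\succeq-\varepsilon I$ and $\mathcal B+\nabla h\succeq I$, which gives (A-iv). Finally, $\mathcal Q-\frac32\Pi$ has Lipschitz constant $O(N^{-1/2})$. □

Theorems 1–3, Remark 1(c) and the bound $\Gamma_X\ge1$ give the following.

**COROLLARY 1.** *If $6\le\dim X\le\infty$, then for every $\kappa>0$*

$$\max\Big\{1,\frac\kappa{25}\Big\}\le\Gamma_X(\kappa)\le\frac\kappa2+2.$$

*The function $\Gamma_X$ is unbounded if $\dim X\ge2$, and equals 1 if $\dim X=1$.*

**REMARK 2.** For $\kappa>25$, replacing $\mathcal Q$ in Theorem 3 by $\mathcal Q+\varepsilon I$ makes the method convergent, by Remark 1(a). So the jump of the threshold from 1 to the order $\kappa$ is caused by a perturbation with arbitrarily small Lipschitz constant. We have not determined the best factor between $1/25$ and $1/2$, nor the order of $\Gamma_X$ in dimensions two to five.

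### 4.3. INCREASING THE REGULARIZATION PARAMETER

The hypotheses of Remark 1(a) are preserved when $\chi$ increases, whereas the condition of Theorem 1 is eventually violated. Such an upper restriction on $\chi$ cannot be avoided.

**THEOREM 4.** *Let $\gamma>34$. For every sufficiently large $\chi$ there are data on $\mathbb R^6$, depending on $\chi$, that satisfy (A-i)–(A-iii) with $\mathcal F=\gamma^{-1}\Pi$, $l_h=64$ and $\mathcal Q+\nabla h\succeq I$, and have the following property. With parameter 1, the iterates converge to the solution from every starting point. With parameter $\chi$, the method has a non-constant periodic orbit.*

*Proof.* The assertion for parameter 1 will follow from Theorem 1, since $64/2+2=34$.

We begin with a computation for a regular polygon $y_k=re^{\mathrm ik\theta}$ in $\mathbb C=\mathbb R^2$, where $\theta=2\pi/m$ and $m\ge3$. The increments $\delta_k=\alpha Jy_{k+1}$, with $\alpha=2\Lambda\sin(\theta/2)$, correspond to $p_k=\Lambda e^{\mathrm i\theta/2}y_k$. As in (4.6), their contribution to $D_{jk}$ is

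$$\langle y_j,p_j-p_k\rangle=2\Lambda r^2\sin\frac{\ell\theta}2\,\sin\frac{(\ell-1)\theta}2,\qquad\ell=j-k.$$

This vanishes for $\ell\equiv1\pmod m$. For $2\le\ell\le m$ we have $0\le\sin(\ell\theta/2)\le2\sin((\ell-1)\theta/2)$. Hence

$$\langle y_j,p_j-p_k\rangle\ge\frac\Lambda4|y_j-y_k|^2\qquad\text{if }\ell\not\equiv1\pmod m.\tag{4.13}$$

Choose a smooth positive 1-periodic function $a$ with

$$\gamma^{-1}\int_0^1a^2-2\Big(\int_0^1a\Big)^2=3.$$

A multiple of a sufficiently concentrated function will do. Put $r=4\max|a'|>0$. Let $n\ge3$, and let $N$ be the least multiple of $2n$ with $N\ge10r\sqrt\chi$. In $\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C$ take

$$u_k=(-1)^ka(k/N),\quad v_k=4|u_k|,\quad z_k=re^{2\pi\mathrm ik/N},\quad w_k=e^{2\pi\mathrm ik/n},$$

$$\mathcal Q^0(x)=\big(2\mathcal Q_{1/4}(u,v),\ -\alpha_1Jz,\ 2w-\alpha_2Jw\big)+\nu x,$$

where $\alpha_1=16\chi\sin(\pi/N)$ and $\alpha_2=2\Lambda\sin(\pi/n)$. The constants $n$ and $\Lambda$ are fixed below, independently of $\chi$. Set

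$$d_k=W,\qquad L=64\chi,\qquad A_k[x]=R[x]=2\chi(v^2+|z|^2).$$

First let $\nu=0$. As $\chi\to\infty$, we have $\chi r^2/N^2\to1/100$, and $W\to1$ by (4.2) and (4.5).

Decompose $D_{jk}=D^0_{jk}+D^z_{jk}+D^w_{jk}$, where the last two terms come from $\alpha_1$ and $\alpha_2$. The term $D^0_{jk}$ involves only the bounded components $u,v,w$. The second identity in (4.3) therefore gives $|D^0_{jk}|\le C_0|\ell|$, with $C_0\ge1$ independent of $n,\Lambda,\chi$. Fix

$$n>20C_0+2,\qquad\Lambda>20C_0^2/\sin^2(\pi/n).$$

Let $|\ell|\le N/2$ and $\Delta z=z_j-z_k$. Then $|\Delta z|\ge4r|\ell|/N$ and $|v_j-v_k|\le|\Delta z|/4$. The $z$-component of $p_j-p_k$ has modulus $8\chi|\Delta z|$, and that of $\xi_j-\xi_k$ has modulus $|1-e^{\mathrm i\pi/N}/8|\,|\Delta z|\le|\Delta z|$. The other components of $\delta_k$ are bounded independently of $\chi$. Thus, with $C_1$ independent of $\chi$,

$$G_{jk}\ge D_{jk}-\Big(\frac12+1+\frac18\Big)\chi|\Delta z|^2-\frac{C_1\ell^2}\chi.$$

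For $\ell=1$ the right-hand side tends to $1-\frac{13}8\cdot\frac{4\pi^2}{100}>0$. For $\ell\notin\{0,1\}$, (4.13) gives $D^z_{jk}\ge2\chi|\Delta z|^2$. For large $\chi$ we obtain

$$G_{jk}\ge\ell^2/20-C_0|\ell|+D^w_{jk},\qquad D^w_{jk}\ge0.$$

This is positive if $|\ell|>20C_0$. Otherwise $\ell\not\equiv0,1\pmod n$, and (4.13) gives $D^w_{jk}\ge\Lambda\sin^2(\pi/n)>C_0|\ell|$.

So (4.4) holds strictly for $j\not\equiv k$. By continuity it remains true for a small $\nu>0$, which makes $\mathcal Q$ strongly monotone. Apply Lemma 1 and put $h=H/\chi$. Then $l_h=64$, and

$$\nabla h\succeq1.9\operatorname{diag}(0,1,1,1,0,0),\qquad\mathcal Q\succeq\operatorname{diag}\big(\tfrac32,-\tfrac12,0,0,2,2\big).$$

Hence $\mathcal Q+\nabla h\succeq I$. □

### 4.4. SUCCESSIVE APPROXIMATION OF THE OPERATOR

In [8], the operator $\mathcal Q$ in $(P^k)$ may be replaced by an approximation $\mathcal Q^k$. Theorem 1 does not extend to the approximations admitted there, even for a quadratic $h$. For arbitrary $\gamma\ge1$, take on $\mathbb R^2$

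$$h(u,v)=\tfrac12v^2,\qquad\mathcal F=\gamma^{-1}\Pi,\qquad\mathcal Q(u,v)=(u,\ v-|u|),$$

$$\mathcal Q^k(u,v)=\big(u-(-1)^k(v-k)_+,\ v-|u|\big).$$

The operator $\mathcal Q$ is strongly monotone, and the solution is $x^*=0$. For $x-y=(a,b)$,

$$\langle\mathcal Q^k(x)-\mathcal Q^k(y),x-y\rangle\ge(|a|-|b|)^2.$$

Hence every $\mathcal Q^k$ is monotone, and $\mathcal Q^k+\nabla h\succeq\frac13I$ for all $k$. Since $\mathcal Q^k=\mathcal Q$ on $\{v\le k\}$, the approximation conditions (2-viii) and (2-ix) of [8] hold with constant sequences.

Nevertheless, for every $\chi>0$ the method has the unbounded orbit

$$u_k=(-1)^{k+1}\gamma(k+\chi\gamma),\qquad v_k=|u_k|-\chi\gamma.$$

Indeed, $v_{k+1}\ge k$, and substitution verifies both equations of the auxiliary problem:

$$\gamma^{-1}u_k+u_{k+1}-(-1)^k(v_{k+1}-k)=0,\qquad v_{k+1}-|u_{k+1}|+\chi(v_{k+1}-v_k)=0.$$

Thus a common modulus of strong monotonicity for the operators $\mathcal Q^k+\nabla h$ cannot replace their common monotone minorant, however large $\gamma$ is.

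## Appendix

*Proof of Lemma 3.* The construction is modelled on the slow exchange of energy between two oscillators in resonance.

For $\vartheta>0$ let

$$\zeta(\phi)=\frac\vartheta{2(1+\vartheta-e^{\mathrm i\phi})}.$$

This is a smooth embedding of the circle into the disc $|\zeta|\le1/2$. The mean of $|\zeta|^2$ is $\vartheta/(8+4\vartheta)$. The mean of $|\zeta|$ is $O(\vartheta\log(1/\vartheta))$ as $\vartheta\to0$, because $|1+\vartheta-e^{\mathrm i\phi}|$ is bounded below by a fixed multiple of $\vartheta+|\phi|$ on $[-\pi,\pi]$. Fix $\vartheta$ so small that

$$(\operatorname{mean}|\zeta|)^2<L^{-1}\operatorname{mean}|\zeta|^2.$$

The functions $\psi_m=(1+(m^2-1)|\zeta|^2)^{1/2}$ satisfy $\psi_m/m\to|\zeta|$ uniformly. We can therefore fix a positive integer $m$ with

$$(\operatorname{mean}\psi_m)^2<L^{-1}\operatorname{mean}\psi_m^2.\tag{A.1}$$

In $\mathbb C^2=\mathbb R^4$ define

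$$\Phi(\theta,\phi)=\Big(\sqrt{1-|\zeta(\phi)|^2}\,e^{\mathrm i\theta},\ \zeta(\phi)e^{\mathrm im\theta}\Big),\qquad T=\operatorname{diag}(\mathrm i,\mathrm im),\qquad\Psi=T^{-1}\partial_\phi\Phi.$$

The map $\Phi$ embeds the two-dimensional torus in the unit sphere. Indeed, $\theta$ is recovered smoothly from the first component, and then $\phi$ from the second. The operator $T$ is invertible and skew-symmetric, and $\partial_\theta\Phi=T\Phi$. Consequently,

$$\langle\Psi,\partial_\phi\Phi\rangle=0,\qquad\langle\Psi,\partial_\theta\Phi\rangle=-\langle\partial_\phi\Phi,\Phi\rangle=0.$$

So $\Psi$ is a smooth normal field on a compact embedded surface. By Taylor's formula and compactness, there is a constant $C$ such that, for all points $a,b$ of the torus,

$$\|\Psi(a)-\Psi(b)\|\le C\|\Phi(a)-\Phi(b)\|,\qquad|\langle\Psi(a),\Phi(a)-\Phi(b)\rangle|\le C\|\Phi(a)-\Phi(b)\|^2.\tag{A.2}$$

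For a positive integer $n\ge100C$, put

$$P(\tau)=\Phi(2\pi n\tau,2\pi\tau),\qquad Z(\tau)=P(\tau)+\frac1n\Psi(2\pi n\tau,2\pi\tau),\qquad S=2\pi nT.$$

Then $P$ is an embedding of $\mathbb R/\mathbb Z$, and $P'=SZ$. The first estimate in (A.2) gives (4.7). On the unit sphere,

$$\langle P(\tau),P(\tau)-P(\tau')\rangle=\tfrac12\|P(\tau)-P(\tau')\|^2,$$

so the second estimate gives (4.8). Finally, $\|P'(\tau)\|/(2\pi n)\to\psi_m(2\pi\tau)$ uniformly as $n\to\infty$. By (A.1), inequality (4.9) holds for large $n$. □
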